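# Utilization Bounds for Composite Resource Scheduling with Light Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the composite resource scheduling (CRS) model of Wu et al., a control job senses over a network, computes on a CPU, and actuates over the same network. Both resources are preemptive. We ask how much of the two resources can be used at once when every job is *δ-light*, meaning that its total execution time is at most a fraction δ of its relative deadline.

For implicit-deadline tasks the answer as δ → 0 depends on how intermediate deadlines are chosen. End-to-end EDF guarantees utilization 1/2 on each resource. Confining each segment to a window fixed per task guarantees exactly 3/4. Choosing the windows per job guarantees utilization tending to 1.

We also determine the last rate for general job sets. Every δ-light set whose instantaneous load on each resource is at most 1 − O(δ log(1/δ)) is feasible, and the logarithm cannot be removed. For synchronous implicit-deadline tasks with harmonic periods the loss is Θ(δ). An online scheduler that learns each job's parameters at its release loses O(√(δ log(1/δ))).

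## I. Introduction

A networked control system closes many feedback loops through one channel and one controller. Wu et al. [1] model each iteration of a loop as a chain of sensing, computing and actuating segments with a single end-to-end deadline. They prove that scheduling these chains is strongly NP-hard, and they give algorithms for two special cases and a heuristic for the general case. In their experiments on the general case, 0.3% of the task sets are scheduled at normalized utilization 0.9.

This raises a question of capacity. On one processor, implicit-deadline tasks are feasible up to utilization 1 [2]. One proof serves every task at a constant rate throughout its period. A composite task cannot be served in this way, because it can use only one resource at a time. Each job must lend its share of one resource while borrowing the other, and it must trade with jobs whose windows overlap its own only partly. *If each loop is small, how much capacity is lost in this exchange?*

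We answer the question for two ways of assigning windows to segments. If all jobs of a task use the same relative windows, the limiting bound is exactly 3/4. If windows may vary between jobs, the loss vanishes with δ, whatever the number of tasks and the spread of their periods. For arbitrary job sets its worst-case order is δ log(1/δ). For synchronous periodic tasks we place it between δ/3 and O(δ log(1/δ)). We close this gap when the periods are harmonic or the computation-to-communication ratios have bounded spread. We know of no earlier bound above 1/2 for arbitrary periods and ratios.

Section II gives the model and two infeasibility results. Sections III, IV and V treat task-level windows, harmonic periods and general job sets. Section VI compares the bounds with the baselines of [1], Section VII discusses related work, and Section VIII concludes.

## II. Task Model and Problem Formulation

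### A. Task Model

A *job* $j$ has a window $[r_j,d_j]$ of length $D_j>0$. Its sensing, computing and actuating segments have lengths $s_j,c_j,a_j\ge0$ and must run in this order. Sensing and actuating use the network, and computing uses the CPU. Both resources are preemptive and have unit speed. Write $n_j=s_j+a_j$. The job is *δ-light* if $n_j+c_j\le\delta D_j$. Throughout, $0<\delta\le1/2$, logarithms are binary, and job sets are finite.

**Definition 1 (Share and Load).** At time $t$, the *network share* and *CPU share* of a job set $G$ are
$$\sum_{j\in G:\ r_j\le t<d_j}\frac{n_j}{D_j}\qquad\text{and}\qquad\sum_{j\in G:\ r_j\le t<d_j}\frac{c_j}{D_j}.$$
For either resource, $\mathrm{sh}_G(I)$ is the integral of the share over an interval $I$. The *load* is the largest share over all times and both resources.

A *task* $i$ releases jobs with segment lengths $(s_i,c_i,a_i)$ and relative deadline $T_i$. A *sporadic* task releases them at least $T_i$ apart. A *synchronous periodic* task releases them at $0,T_i,2T_i,\dots$. We take such periods to be rational, so one hyper-period suffices. The *utilization* of a task set is
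$$U=\max\Big\{\sum_i n_i/T_i,\ \sum_i c_i/T_i\Big\}.$$
Its jobs have load at most $U$, and $U\le1$ is necessary for feasibility. Our guarantees for arbitrary periods also cover deadlines $D_i<T_i$, with $D_i$ replacing $T_i$ in $U$.

### B. Problem Formulation

**Utilization Bound Problem:** For a class of schedules, find the largest $U$ such that every δ-light workload of utilization, or load, at most $U$ has a feasible schedule in that class.

Table I summarizes the answers. There $K$ is an absolute constant.

**Table I. Bounds for δ-light workloads and small δ.**

| Schedule | Workload | Guaranteed up to | Can fail at |
|---|---|---|---|
| End-to-end EDF | periodic or sporadic | $1/2$ | $(1+\delta)/2$ |
| Task-level windows | periodic or sporadic | $3/4-4\delta^{1/5}$ | any $U>3/4$ |
| Unrestricted | synchronous harmonic | $1-24\delta$ | $1-\delta/3$ |
| Unrestricted | synchronous periodic | $1-K\delta\log\frac1\delta$ | $1-\delta/3$ |
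| Unrestricted | arbitrary job sets | $1-K\delta\log\frac1\delta$ | $1-\frac1{60}\delta\log\frac1\delta$ |

**Definition 2 (Splitting).** A *splitting* chooses times $r_j\le e_j\le f_j\le d_j$ and confines the segments of job $j$ to $[r_j,e_j]$, $[e_j,f_j]$ and $[f_j,d_j]$. For either resource, the *demand* $\mathrm{dem}_G(I)$ is the total length of the segments of $G$ on that resource whose windows lie in the closed interval $I$. A splitting is *valid* if the total demand is at most $|I|$ for every $I$ and both resources.

**Lemma 1.** *Given a valid splitting, EDF on each resource executes every segment within its window. If all job parameters are integers, rounding every $e_j$ and $f_j$ down preserves validity.*

*Proof.* The first statement is Horn's theorem [3]: preemptive EDF meets all windows on one processor whenever no interval has demand exceeding its length.

For the second, suppose a rounded window lies in $[t_0,t_1]$ with integer endpoints. The original window then lies in $[t_0,t_1+1)$. The rounded demand is therefore an integer less than $t_1-t_0+1$. ∎

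Our guarantees thus hold in the slotted model of [1], and we may work in continuous time. The negative examples also carry over. One takes rational parameters, scales them by a large integer and replaces zero-length segments by unit segments. This changes δ and $U$ arbitrarily little.

**Example 1.** A bound on the load cannot be replaced by the overload-interval test of [1]. Take three families of arbitrarily small jobs:

- network-only jobs of total length 0.35 with window $[0,\frac12]$;
- CPU-only jobs of total length 0.35 with window $[\frac12,1]$;
- jobs with $s_j=c_j$, $a_j=0$, $\sum c_j=0.35$ and window $[0,1]$.

The effective demand of every interval $I$, as defined in [1], is at most $(0.7+o(1))|I|$. However, the third family can sense, and hence compute, only 0.15 by time $\frac12$. This leaves 0.55 units of computing for the second half.

The next theorem shows what must be lost even under a bound on the load.

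**Theorem 1.**

*(a) For $\delta\le1/8$, some δ-light job set of load at most $1-\frac1{60}\delta\log\frac1\delta$ is infeasible.*

*(b) Some set of identical δ-light synchronous periodic tasks with $U=1-\delta/3$ is infeasible.*

*Proof.* (a) Put $k=\lfloor\frac13\log\frac1\delta\rfloor$, $y=\delta/2$ and $U=1-ky/5$. Then $k\ge\frac16\log\frac1\delta$, so $U$ satisfies the stated bound. Also $k4^k\le8^k/2\le1/(2\delta)$.

For $i=1,\dots,k$, batch $i$ consists of $k4^i$ jobs with window $[-\ell_i,1]$, where
$$\ell_i=\frac1{4k4^i},\qquad s=2^{-i}y(1+\ell_i),\qquad c=y(1+\ell_i),\qquad a=0.$$
These jobs are δ-light, and their load is at most $\frac43yk4^k\le\frac13<U$. Put $\ell_{k+1}=0$. For each $m\le k$, add δ-light network-only jobs with window $[-\ell_m,-\ell_{m+1}]$ that raise the network share there to $U$. Add δ-light CPU-only jobs with window $[0,1]$ that raise the CPU share there to $U$. The whole set has load $U$.

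In $[-\ell_m,-\ell_{m+1}]$ the batches have network share $ky(2^{m+1}-2)$. The added jobs therefore leave them at most
$$\big(1-U+ky(2^{m+1}-2)\big)\ell_m\le ky\,2^{m+1}\ell_m=2^{-m-1}y$$
units of network time in that interval. Summing over $m\ge i$, a job of batch $i$ receives less than $2^{-i}y$ before time 0. Hence no batch job starts computing before time 0. The CPU work to be done in $[0,1]$ is then
$$U+\sum_{i=1}^k k4^i\,y\,\ell_i=1-\frac{ky}5+\frac{ky}4>1.$$

(b) Take $k=\lceil2/\delta\rceil$ tasks of period 1 with segments $(U/k,U/k,0)$. The CPU cannot start before time $U/k$, so feasibility requires $U\le1-1/(k+1)$. But $k+1<2/\delta+2\le3/\delta$. ∎

## III. CRS Problem under Task-Level Splitting

A splitting is *task-level* if $e_j-r_j$ and $f_j-r_j$ depend only on the task. Such a splitting needs two offsets per task and no schedule table. Its weakness is that windows of different tasks eventually line up in the worst possible way. Moreover, a long computing window places an actuation close to the next sensing segment on the same network.

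Let the shorter network segment of a task, its longer network segment and its computing segment receive fractions $w$, $u$ and $v$ of the period $T$. We assume $0<w\le u$, $v>0$ and $w+u+v=1$. Brackets denote indicators.

**Lemma 2.** *Let $m=\min\{s,a\}$ and $M=\max\{s,a\}$. Write $L=(k+\ell)T$, with $k\ge0$ an integer and $0\le\ell<1$. In an interval of length $L$, the demands of a sporadic task are at most*
$$B^{\rm cpu}(L)=kc+c[v\le\ell],$$
$$B^{\rm net}(L)=kn+m[w\le\ell]+(M-m)[u\le\ell]+m[u+w\le\ell].$$
*Both functions are nondecreasing in $L$.*

*Proof.* Any $h+1$ computing windows span at least $(h+v)T$, which gives the first bound.

The network windows inside an interval form a consecutive run that alternates between the two kinds. A run of at most $2k$ windows carries at most $kn$. A run of $2k+1$ windows either carries $kn+m$ and spans at least $(k+w)T$, or carries $kn+M$ and spans at least $(k+u)T$. A run of $2k+2$ windows carries $(k+1)n$ and spans at least $(k+u+w)T$. Longer runs do not fit. Since $w\le u$, the formula covers every case. Monotonicity follows from the formulas. ∎

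The following distribution keeps the expected demands small for all values of $s$, $c$ and $a$ at once.

**Lemma 3.** *Let $z$ be uniform on $[0,\frac14]$, and let $(w,u,v)$ be one of*
$$\big(z,\ \tfrac14,\ \tfrac34-z\big),\qquad\big(\tfrac14+z,\ \tfrac14+z,\ \tfrac12-2z\big),\qquad\big(z,\ \tfrac12+z,\ \tfrac12-2z\big),$$
*each with probability $\frac13$. Then $w\le u$ and $w+u+v=1$. For every $\ell\ge0$,*
$$\Pr[v\le\ell]\le\tfrac43\ell,\qquad\Pr[u\le\ell]\le\tfrac43\ell,\qquad\Pr[w\le\ell]+\Pr[u+w\le\ell]\le\tfrac83\ell.$$

*Proof.* The variable $v$ is uniform on $[0,\frac34]$, so $u+w$ has density $\frac43$ on $[\frac14,1]$. The variable $u$ has an atom of mass $\frac13$ at $\frac14$ and density $\frac43$ on $[\frac14,\frac34]$. The variable $w$ has density $\frac83$ on $[0,\frac14]$ and $\frac43$ on $[\frac14,\frac12]$. ∎

**Theorem 2.**

*(a) Every δ-light sporadic task set with $U\le\frac34-4\delta^{1/5}$ has a task-level splitting that is valid for all release sequences.*

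*(b) For every $\delta$ and every $U\in(\frac34,1]$, some δ-light synchronous periodic task set of utilization $U$ has no valid task-level splitting.*

*Proof.* (a) Put $\varepsilon=\delta^{1/5}$. The hypothesis gives $\varepsilon\le3/16$. Draw a triple from Lemma 3 independently for each task, and replace each entry $x$ by $\varepsilon+(1-3\varepsilon)x$. The entries still sum to 1.

Fix a resource, and let $B(L)=\sum_iB_i(L)$ be the sum of the bounds in Lemma 2. Since $2m+(M-m)=n$, Lemma 3 gives
$$\mathbb E\,B(L)\le\frac{4U}{3(1-3\varepsilon)}\,L\le(1-2\varepsilon)L.$$

Let $x_i\le\delta$ be the utilization of task $i$ on this resource. If $L<\varepsilon T_i$, then $B_i(L)=0$. Otherwise $B_i(L)$ ranges over an interval of length $x_iT_i$, so its variance is at most $\delta x_iT_i^2/4$.

Consider the grid of lengths $L=(1+\varepsilon)^q$, $q\in\mathbb Z$. By Chebyshev's inequality, the probability that $B(L)>(1-\varepsilon)L$ at some grid point is at most
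$$\sum_i\frac{\delta x_i}{4\varepsilon^2}\sum_{L\ge\varepsilon T_i}\frac{T_i^2}{L^2}\ \le\ \sum_i\frac{\delta x_i}{4\varepsilon^4}\sum_{q\ge0}(1+\varepsilon)^{-2q}\ \le\ \frac{\delta U}{4\varepsilon^5}<\frac14.$$
With probability above $\frac12$, this event occurs on neither resource. Monotonicity then gives $B(L)\le(1-\varepsilon)(1+\varepsilon)L\le L$ for all $L$.

(b) Take $k\ge2/\delta$ tasks with
$$T_i=1+(Q+i)\,k!,\qquad s_i=a_i=\frac{UT_i}{2k},\qquad c_i=\frac{UT_i}{k},$$
where $Q$ is a large integer. The periods are pairwise coprime. Indeed, a prime dividing a difference of two periods is at most $k$, and every period is 1 modulo such a prime.

Suppose we mark, for each task $i$, an interval of length at most $T_i/2$ that repeats with period $T_i$. By the Chinese remainder theorem, some unit interval contains the left endpoint of a copy of every marked interval. These copies all lie in one interval of length $L=T_k/2+1$.

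Now take a valid task-level splitting. Let $\pi$ be the fraction of tasks whose computing window has length at most $T_i/2$. Marking those windows gives
$$\pi UT_1\le L.$$
For each of the other tasks, an actuating window and the next sensing window together form an interval shorter than $T_i/2$. Every task also has a single network window of length at most $T_i/2$. Marking the pair where available, and the single window otherwise, gives
$$(1-\pi/2)\,UT_1\le L.$$
Adding half of the first inequality to the second yields $U\le3L/(2T_1)$. The right side tends to $\frac34$ as $Q\to\infty$. ∎

## IV. CRS Problem under Harmonic Periods

From now on, windows may vary between jobs. We partition the jobs into groups and schedule nearly all of each group's work within its own shares. The remaining work receives long windows, so short intervals never contain it.

The harmonic case shows this method in its simplest form. Here each period divides every larger one. We begin with a consequence of Johnson's ordering [4].

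**Lemma 4.** *Jobs released at time 0, with total network work $N$ and total CPU work $C$, can be completed by time $\max\{N,C\}+2\mu$, where $\mu=\max_j\min\{n_j,c_j\}$.*

*Proof.* First consider two-stage jobs $(\alpha_j,\beta_j)$, ordered so that those with $\alpha_j\le\beta_j$ come first. Their makespan is $\max_k(\sum_{j\le k}\alpha_j+\sum_{j\ge k}\beta_j)$. The $k$th term is at most $\sum_j\beta_j+\alpha_k$ if $\alpha_k\le\beta_k$, and at most $\sum_j\alpha_j+\beta_k$ otherwise. The makespan thus exceeds the larger stage total by at most $\max_j\min\{\alpha_j,\beta_j\}$.

Run this schedule on the pairs $(s_j,c_j)$ until time $S=\sum_js_j$. All sensing is then complete, and the remaining CPU work $R$ satisfies $S+R\le\max\{S,C\}+\mu$. Apply the same rule to the remaining computing work and the actuating segments. Everything finishes by
$$S+\max\{R,N-S\}+\mu\le\max\{N,C\}+2\mu.\qquad∎$$

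**Theorem 3.** *Every δ-light synchronous periodic task set with harmonic periods and $U\le1-24\delta$ is feasible.*

*Proof.* Let a group $G$ consist of all jobs with one common window, of length $T$. If one of its shares is zero, run its jobs one after another within the other share.

Otherwise, measure work by the time it takes at the rate of the group's share. Both totals then equal $T$. Set aside the two jobs with the largest $\min\{n_j,c_j\}$ in these units, or all jobs if there are at most two. The remaining jobs have both totals at most $T-2\mu$, with $\mu$ taken over those jobs. By Lemma 4 they can be completed within the shares.

Use the segment completion times of these schedules as the splitting. Split the window of each job set aside into thirds. On both resources,
$$\mathrm{dem}_G(I)\le\mathrm{sh}_G(I)+2\delta T\,\big[\,|I|\ge T/3\,\big].$$

Fix $I$ of length $L$. A group whose window lies inside $I$ has demand equal to $\mathrm{sh}_G(I)$. An excess therefore requires $T\le3L$ and an endpoint of $I$ in the interior of the window. There are at most two such groups per period, and the distinct periods up to $3L$ sum to at most $6L$. The total demand is at most $UL+24\delta L\le L$, and Lemma 1 applies. ∎

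## V. CRS Problem under General Model

### A. Algorithm Overview

In general no two windows coincide, and a group's shares vary over time. We group jobs that have similar windows and similar ratios $c_j/n_j$.

**Definition 3 (Group).** Let $n_j,c_j>0$. The job $j$ has three labels:

- its *scale* is the power of two $T$ with $T\le D_j<2T$;
- its *pivot* $p$ is a multiple of $T/4$ nearest to the midpoint of its window;
- its *ratio class* is the integer $i$ with $2^i\le c_j/n_j<2^{i+1}$.

A *group* is a set of jobs with the same labels.

Every job of a group satisfies
$$\tfrac38T\le p-r_j<\tfrac98T,\qquad\tfrac38T\le d_j-p<\tfrac98T.\tag{1}$$
Its window therefore lies in the group's *span* $(p-\frac98T,\ p+\frac98T)$.

**Algorithm 1 (General Model).** For each group:

1. Assign each job to the left or the right of the pivot.
2. Choose admission times at which the left jobs track both cumulative shares.
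3. Simulate the left jobs within those shares up to the pivot. Record the completion times, and give unfinished segments long windows beyond the pivot.
4. Treat the right jobs in the same way with time reversed.

Finally, run EDF on each resource with the resulting splitting.

### B. Design Details

Steps 1 and 2 rest on a form of the Steinitz lemma with time windows. The right choice of sides must balance both the order of releases and the order of deadlines. The error nevertheless stays constant, because cumulative shares are piecewise linear. We write $x^+=\max\{x,0\}$ and use the maximum norm.

**Lemma 5.** *Let the windows of $G$ satisfy (1), and let $v_j\in[0,1]^2$. There are a partition $G=G^-\cup G^+$, times $\tau_j\in[r_j,p]$ for $j\in G^-$, and times $\tau_j\in[p,d_j]$ for $j\in G^+$, such that*
$$\Big\|\sum_{j\in G^-:\ \tau_j\le t}v_j-\sum_{j\in G}\frac{(t-r_j)^+}{D_j}\,v_j\Big\|\le17\qquad(t\le p),\tag{2}$$
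$$\Big\|\sum_{j\in G^+:\ \tau_j\ge t}v_j-\sum_{j\in G}\frac{(d_j-t)^+}{D_j}\,v_j\Big\|\le17\qquad(t\ge p).\tag{3}$$

*Proof.* Both steps use the fact that a vertex of a unit cube intersected with $h$ hyperplanes has at most $h$ fractional coordinates.

*Step 1: choosing sides.* Let $g_j$ be the tent function that vanishes outside $[r_j,d_j]$, equals 1 at $p$, and is linear on $[r_j,p]$ and $[p,d_j]$. Put $\theta_j=(p-r_j)/D_j$. The fractional coefficients in (2) and (3) are $\theta_jg_j(t)$ and $(1-\theta_j)g_j(t)$. We find $z\in\{0,1\}^G$ with
$$\Big\|\sum_j(z_j-\theta_j)\,g_j(t)\,v_j\Big\|\le14\quad\text{for all }t.\tag{4}$$

Start with $z=\theta$. Suppose at most $k$ coordinates are fractional, where $k\ge8$ is a power of two. Put $m=k/8$ and $q_0=p-\frac98T$. On $[q_0,p]$ define
$$\psi(t)=\frac{t-q_0}{9T/8}+\frac{\#\{j:\ z_j\text{ is fractional},\ r_j\le t\}}{k}.$$
For $1\le h\le m$, let the checkpoint $q_h$ be the first $t$ with $\psi(t)\ge2h/m$, or $p$ if there is none. Then $q_m=p$.

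Suppose a nonempty cell $(q_{h-1},q_h)$ has length $\ell$ and contains $b$ releases of fractional jobs. Then $\ell/(9T/8)+b/k\le2/m$, and the inequality of arithmetic and geometric means gives
$$\ell b\le\frac{9T}8\cdot\frac k{m^2}.$$
Choose $m$ checkpoints on the right symmetrically, using deadlines.

Freeze the integral coordinates of $z$, and require $\sum_jz_jg_j(t)v_j$ to keep its value at every checkpoint. These are at most $4m=k/2$ equations. Move to a vertex of the resulting polytope. At most $k/2$ coordinates remain fractional.

The change in $\sum_jz_jg_j(t)v_j$ vanishes at both ends of every cell. On a left cell, $g_j$ is linear unless the cell contains $r_j$. In that case its slope is at most $8/(3T)$ by (1), so it differs from its linear interpolant by at most $\frac8{3T}\cdot\frac\ell4$. The change therefore has norm at most
$$\frac{2\ell b}{3T}\le\frac{3k}{4m^2}=\frac{48}k.$$
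The same bound holds on the right.

Halve $k$ and repeat, through the round $k=8$. The errors sum to at most $6+3+\frac32+\dots=12$. At most four fractional coordinates remain, and rounding them to the nearest integer adds at most 2. This proves (4). Put $G^-=\{j:z_j=1\}$ and $G^+=G\setminus G^-$.

*Step 2: choosing times.* We adapt the argument of Grinberg and Sevastyanov [5] to arrivals. Let $t$ increase to $p$. Let $P$ be the set of released jobs of $G^-$ that have not yet been admitted. We maintain weights $\lambda_j\in[0,1]$ with
$$\sum_{j\in P}\lambda_jv_j=\sum_{j\in G^-:\ r_j\le t}(1-g_j(t))\,v_j,\qquad\Delta:=\sum_{j\in P}(1-\lambda_j)\le3.\tag{5}$$

A released job enters with weight 1. Each coefficient $1-g_j(t)=(p-t)/(p-r_j)$ is proportional to $p-t$. Between events we therefore shrink all weights in proportion to $p-t$, which preserves the equation in (5).

When $\Delta$ reaches 3, move to a vertex of the set of weights in $[0,1]^P$ with the same $\sum\lambda_jv_j$ and the same $\sum\lambda_j$. At most three weights are fractional. Since $\Delta=3$, some weight is zero. Admit that job, setting $\tau_j=t$, so that $\Delta$ falls to 2. At time $p$, admit all remaining jobs.

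By (5), the admitted sum differs from $\sum_{j\in G^-}g_j(t)v_j$ by $\sum_{j\in P}(1-\lambda_j)v_j$, which has norm at most 3. With (4), this gives (2). Reversing time gives (3). ∎

The next lemma carries out steps 3 and 4. The common ratio class ensures that a small backlog on one resource holds up only a small amount of work on the other.

**Lemma 6.** *A group $G$ of scale $T$ in which every job has $\max\{n_j,c_j\}\le\delta D_j$ has a splitting such that, on both resources and for every $I$,*
$$\mathrm{dem}_G(I)\le\mathrm{sh}_G(I)+1112\,\delta T\,\big[\,|I|\ge T/8\,\big].$$

*Proof.* Let $i$ be the ratio class. Measure CPU work in units of $u=2\delta T\min\{1,2^{i+1}\}$ and network work in units of $2^{-i}u$. Both units are at most $4\delta T$. In these units,
$$n_j\le c_j\le\min\{2n_j,1\}.$$

Apply Lemma 5 with $v_j=(n_j,c_j)$, and put $E=17$. Let $N(t)$ and $C(t)$ be the cumulative shares of $G$. By (2), the jobs of $G^-$ admitted by any time $t\le p$ have total network work within $E$ of $N(t)$ and total CPU work within $E$ of $C(t)$.

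Simulate the admitted jobs until time $p$, with each resource running at the rate of its share. The network senses one job at a time in admission order. It serves available actuating work whenever no sensing is pending. The CPU computes sensed jobs one at a time in the same order. We bound the backlog stage by stage.

*Sensing.* Suppose sensing is pending at time $t$, and let $t_0$ be the start of the current sensing busy period. The jobs admitted in $[t_0,t]$ have total network work at most $N(t)-N(t_0)+2E$. At most one is partly sensed, so the fully sensed ones account for at least $N(t)-N(t_0)-1$. The admitted jobs not fully sensed thus have total $n_j$ at most $2E+1$, and total $c_j$ at most $4E+2$.

*Computing.* Whenever the CPU has nothing to do, it has completed at least $C(t)-E-(4E+2)$. Its unused share grows only at such times, so it never exceeds $5E+2$. The outstanding CPU work of admitted jobs is therefore always at most $6E+2$. At most one job is partly computed. Hence the admitted jobs not fully computed have total $c_j$, and so total $n_j$, at most $6E+3$.

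*Actuating.* Whenever the network has nothing to do, all outstanding network work of admitted jobs belongs to jobs not fully computed. Its unused share thus never exceeds $E+(6E+3)$. The outstanding network work at time $p$ is at most $8E+3=139$.

In the original units, at most $556\,\delta T$ work remains on each resource at time $p$.

Let $e_j$ be the simulated completion time of sensing, or $p+T/8$ if sensing is unfinished at $p$. Let $f_j$ be the simulated completion time of computing, or $p+T/4$ if computing is unfinished at $p$. By (1), $d_j\ge p+3T/8$. This is therefore a splitting, and every unfinished segment has a window of length at least $T/8$. All simulated work on a segment lies inside its window.

Treat $G^+$ by reversing time and exchanging sensing with actuating. This simulation uses only the shares after $p$.

Now consider the segments whose windows lie in $I$. Their simulated work is at most $\mathrm{sh}_G(I)$. Their remaining work is at most $2\cdot556\,\delta T$, and it is zero if $|I|<T/8$. ∎

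**Theorem 4.** *There is an absolute constant $K$ such that every δ-light job set of load*
$$U\le1-K\delta\min\Big\{\kappa,\ \log\frac1\delta\Big\}$$
*is feasible, where $\kappa$ is the number of ratio classes that occur. A schedule can be computed with a number of arithmetic operations polynomial in the number of jobs.*

*Proof.* A job that uses only one resource can run within its own share. This gives it a splitting with no excess demand. Partition the other jobs into maximal groups and apply Lemma 6.

Fix a resource and an interval $I$ of length $L$. A group has demand at most $\mathrm{sh}_G(I)$ if its span lies inside $I$, if its span misses $I$, or if $T>8L$. Every other group has $T\le8L$ and an endpoint of $I$ in its span.

For a given scale and ratio class, at most nine spans contain a given point. The scales up to $8L$ sum to at most $16L$. The total demand is therefore at most
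$$UL+18\kappa\cdot1112\,\delta\cdot16L\le(U+4\cdot10^5\kappa\delta)\,L.\tag{6}$$
With Lemma 1, this proves the bound in terms of $\kappa$.

For the other bound, pad each job by increasing $s_j$ or $c_j$ just enough that $\delta\le c_j/n_j\le1/\delta$, ignoring empty jobs. This leaves $\max\{n_j,c_j\}$ unchanged, so Lemma 6 still applies. The load rises by at most δ, and there are now at most $2\log\frac1\delta+2\le4\log\frac1\delta$ ratio classes. A valid splitting of the padded jobs is valid for the original jobs. By (6), $K=2\cdot10^6$ suffices.

Each vertex in Lemma 5 is found from a feasible point by Gaussian elimination. Each simulation has linearly many events. ∎

Theorems 1(a) and 4 show that the optimal load bound for δ-light job sets is $1-\Theta(\delta\log\frac1\delta)$. Theorems 1(b) and 4 give $1-\Theta(\delta)$ when $\kappa$ is bounded.

The construction can also be made online, with a larger loss.

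**Corollary 1.** *There is an absolute constant $K'$ with the following property. An online scheduler that knows δ, and learns the parameters of each job at its release, can meet all deadlines of every δ-light job set of load at most $1-K'\sqrt{\delta\log(1/\delta)}$.*

*Proof.* Put $\varepsilon=\sqrt{\delta\log(1/\delta)}$. Taking $K'\ge2$, we may assume $\varepsilon\le\frac12$. Pad the jobs as above. Then postpone the release of each job of scale $T$ to the next multiple of $\varepsilon T$. The load becomes at most $(U+\delta)/(1-\varepsilon)$, and Lemma 6 applies with $2\delta$.

A job whose new scale is $T'$ is now released at a multiple of $\varepsilon T'$. Subdivide each group by release time. By (1), this gives $O(1/\varepsilon)$ parts per group. All jobs of a part are known at their common release time, so its splitting can be computed then.

The excess term in (6) becomes $O(\delta\log(1/\delta)/\varepsilon)\,L=O(\varepsilon)L$. The splitting is thus valid for large enough $K'$, and EDF executes it online. ∎

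## VI. Comparison with the Baseline Algorithms

The baselines of [1] give priority on both resources by end-to-end deadline (EDF) or by laxity (LLF). We compare worst cases only. The first half of the next statement is the standard busy-interval argument.

**Proposition 1.** *End-to-end EDF schedules every sporadic task set with $U\le\frac12$. For $\delta<\frac12$, both EDF and LLF fail on some δ-light synchronous periodic task set with $U\le(1+\delta)/2$.*

*Proof.* Suppose EDF misses a deadline $d$. Let $[t,d]$ be the maximal interval throughout which some job due by $d$ is pending. At every instant of it, at least one resource serves such a job. These jobs are released in $[t,d]$, so their total work exceeds $d-t$. That work is at most $2U(d-t)$, so $U>\frac12$.

For the second claim, put $T=1+2\delta$ and choose $u$ with $T/(1+T)<u<(1+\delta)/2$. Take δ-light sensing-only tasks of period 1 and total utilization $u$. Add δ-light tasks of period $T$ with total CPU utilization $u$ and sufficiently short positive sensing segments.

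Since $T(1-\delta)>1$, both rules serve the first jobs of the first family before any job of the second. The CPU is therefore idle until time $u$. It then has $uT>T-u$ units of work due at time $T$. ∎

## VII. Related Work

Bettati and Liu [6] studied end-to-end deadlines in flow shops, including flow shops that revisit a processor, and gave a heuristic for periodic tasks. Local deadline assignment is treated, for example, in [7] and recently for CPU–accelerator platforms in [8]. Fixed relative deadlines for self-suspending tasks are analyzed in [9]. Lemma 2 is a demand calculation of the generalized multiframe kind [10]. Theorem 2 adds the exact limiting capacity of window-confined, task-level assignments for composite tasks.

Our load is the synthetic utilization used by Abdelzaher, Thaker and Lardieri [11], who derive a sufficient region for fixed-priority pipelines. Delay composition [12] also bounds end-to-end delay under given priorities. Theorems 1 and 4 concern what any schedule can achieve.

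When all jobs share one window, additive guarantees are classical. Vector summation bounds the makespan of a flow shop by the maximum machine load plus a term independent of the number of jobs [13], [14]. For preemptive two-machine job shops, Bansal, Kimbrel and Sviridenko [15] obtain the maximum load plus the maximum job length. Lemma 4 belongs to this tradition, and we claim no novelty for it. Theorem 1(a) shows that the loss of order δ in these results does not survive arbitrary windows, and Theorem 4 gives the correct order.

Step 1 of Lemma 5 uses floating-variable rounding in the style of Beck and Fiala [16], and Step 2 builds on [5]. Discrepancy methods have also been applied with release times to flow-time objectives [17], [18], where the jobs have a single stage.

## VIII. Conclusion and Future Work

For light composite tasks with implicit deadlines, the limiting utilization bound is 1/2 under end-to-end EDF, 3/4 under task-level windows, and 1 under job-level windows. For arbitrary δ-light job sets the unavoidable loss has order $\delta\log(1/\delta)$.

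The constant in Theorem 4 and the error term in Theorem 2(a) are large, so those results describe asymptotic capacity. Theorem 3 applies at moderate sizes: it guarantees 88% utilization of both resources when $\delta=0.005$.

Three questions remain open. The construction of Theorem 1(a) uses background jobs that disappear, so it does not decide whether the logarithm is needed for synchronous periodic tasks. Theorem 2(b) does not cover policies that let a segment start before its window opens. Finally, we do not know whether the square root in Corollary 1 is necessary.
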